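# The Loss Bound for On-line Kernel Regression from Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper gives a short proof of the theorem of Gammerman, Kalnishkan, and Vovk on the square loss of Kernel Aggregating Algorithm Regression. The regularized loss of a competitor is written as the squared length of a vector. The coefficients used by the algorithm turn out to define an orthogonal system, and the bound follows from one application of Bessel's inequality. The proof covers every kernel and does not rely on the linear case.

## 1 INTRODUCTION

Paper [GKV04] introduces an on-line algorithm called Kernel Aggregating Algorithm Regression (KAAR). Its main theorem says that the square loss of KAAR exceeds the regularized loss of any fixed kernel predictor by at most $Y^2\ln\det(I+\mathbf K/a)$. Here $Y$ bounds the outcomes, $\mathbf K$ is the kernel matrix of the signals, and $a$ is the regularization parameter.

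The theorem is deduced there from a bound for linear regression, which [Vov01] obtains by means of the Aggregating Algorithm and Gaussian integrals. The linear bound also has algebraic proofs [For99, AW01, CBL06]. The simplest ones we know treat the algorithm as mirror descent, or as following a regularized leader [OCCB15, Ora19]. Paper [JGR19] carries out an algebraic proof in a Hilbert space. These arguments follow a potential in the feature space from trial to trial, and both the algorithm and the bound must then be translated into statements about kernel matrices.

This paper gives a direct proof. The prediction of KAAR on trial $t$ is determined by the last column of the inverse of a $t\times t$ Gram matrix. Used as coefficients, these columns produce mutually orthogonal vectors, and Bessel's inequality for these vectors gives the theorem. No potential, matrix update formula, minimization, or passage to a limit is needed.

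The tools are classical. Giving each example a coordinate of its own is a device familiar from the analysis of the perceptron [FS99]. Orthogonalizing observations in their order of arrival is the innovations method of linear filtering [Kai68], and amounts to the Gram–Schmidt process or the Cholesky decomposition. The final estimate by a telescoping sum of logarithms is standard (see [CBL06], Chapter 11). The closest earlier result is the identity for Ridge Regression in [ZV09, ZK13], whose linear case is implicit in [AW01]. It corresponds to the case of equality in our use of Bessel's inequality. Our contribution is the direct argument for KAAR, which to our knowledge has not appeared before.

The theorem is stated and proved in Subsect. 3.2. Subsect. 3.3 explains the connection with Ridge Regression, and Subsect. 3.4 compares the proof with earlier ones.

## 2 PRELIMINARIES

### 2.1 Protocol

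On trial $t=1,2,\ldots$ a strategy $\mathfrak A$ is shown a signal $x_t$ from a set $X$, makes a prediction $\gamma_t\in\mathbb R$, and is then shown an outcome $y_t\in[-Y,Y]$. Its loss on $S=((x_1,y_1),\ldots,(x_T,y_T))$ is

$$\mathrm{Loss}_{\mathfrak A}(S)=\sum_{t=1}^T(y_t-\gamma_t)^2\ .$$

### 2.2 Linear algebra

A prime denotes transposition and $I$ is a unit matrix of the appropriate size. We use three textbook facts.

(i) A symmetric positive semidefinite matrix is the Gram matrix (the matrix of scalar products) of some vectors, e.g., of the columns of its symmetric square root.

(ii) *Bessel's inequality.* If $q_1,\ldots,q_T$ are nonzero and mutually orthogonal, then every vector $w$ satisfies

$$\|w\|^2\ \ge\ \sum_{t=1}^T\frac{\langle w,q_t\rangle^2}{\|q_t\|^2}\ .$$

The right-hand side is the squared length of the projection of $w$ onto the span of the $q_t$, so equality holds when $w$ lies in this span.

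(iii) *Cramer's rule.* If $G$ is invertible, the bottom right entry of $G^{-1}$ equals $\det H/\det G$, where $H$ is $G$ without its last row and column. The empty determinant is $1$.

### 2.3 Kernel methods

A *kernel* is a function $\mathcal K:X^2\to\mathbb R$ whose matrix of values on every finite sequence of points is symmetric and positive semidefinite. An *oblivious kernel predictor* is a finite sequence $\mathfrak S=((c_1,z_1),\ldots,(c_n,z_n))$ of pairs from $\mathbb R\times X$. On a signal $x$ it predicts $\mathfrak S(x)=\sum_{i}c_i\mathcal K(z_i,x)$. For a given $a>0$, its *regularized loss* is

$$L_{\mathfrak S}(S)=\mathrm{Loss}_{\mathfrak S}(S)+a\sum_{i,j=1}^n c_ic_j\mathcal K(z_i,z_j)\ .$$

## 3 KERNEL PREDICTORS

### 3.1 The algorithm

Let $\mathbf K_t=(\mathcal K(x_i,x_j))_{i,j=1}^t$ and let $\mathbf k_t$ be its last column. On trial $t$, KAAR with parameter $a>0$ predicts

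$$\gamma_t=(y_1,\ldots,y_{t-1},0)\,(aI+\mathbf K_t)^{-1}\mathbf k_t\ .$$

Put $G_t=I+\mathbf K_t/a$; this matrix is positive definite. Let $(h_{t1},\ldots,h_{tt})'$ be the last column of $G_t^{-1}$, and write $\lambda_t=h_{tt}$. The vector $(aI+\mathbf K_t)^{-1}\mathbf k_t$ is the last column of $(aI+\mathbf K_t)^{-1}\mathbf K_t=I-G_t^{-1}$. Hence

$$\gamma_t=-\sum_{s<t}h_{ts}y_s\ .\tag{1}$$

### 3.2 Upper bound

The following is Theorem 1 of [GKV04]. That paper also assumes that the kernel has a separable feature space; we do not need this assumption.

**Theorem 1.** *Let $\mathcal K$ be a kernel on $X$ and let $a>0$. For every sequence $S=((x_1,y_1),\ldots,(x_T,y_T))$ of pairs from $X\times[-Y,Y]$,*

$$\mathrm{Loss}_{KAAR}(S)\ \le\ \inf_{\mathfrak S}L_{\mathfrak S}(S)+Y^2\ln\det\Big(I+\frac1a\mathbf K_T\Big)\ ,$$

*where $\mathfrak S$ ranges over all oblivious kernel predictors.*

*Proof.* Fix $\mathfrak S$. By (i), we can assign vectors $F(x)\in\mathbb R^m$ to the finitely many points $x_1,\ldots,x_T,z_1,\ldots,z_n$ so that $\langle F(x),F(z)\rangle=\mathcal K(x,z)$ on these points. Let $e_1,\ldots,e_T$ be the standard basis of $\mathbb R^T$, and define vectors in $\mathbb R^T\times\mathbb R^m$ by

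$$v_t=\Big(e_t,\ \frac{F(x_t)}{\sqrt a}\Big),\qquad w=\Big(\sum_{t=1}^T\big(y_t-\mathfrak S(x_t)\big)e_t,\ \ \sqrt a\sum_{i=1}^n c_iF(z_i)\Big)\ .$$

Then $G_t$ is the Gram matrix of $v_1,\ldots,v_t$, while $\langle w,v_t\rangle=y_t$ and $\|w\|^2=L_{\mathfrak S}(S)$.

Put $q_t=\sum_{s\le t}h_{ts}v_s$. The equality $G_t(h_{t1},\ldots,h_{tt})'=(0,\ldots,0,1)'$ says that $q_t$ is orthogonal to $v_1,\ldots,v_{t-1}$ and that $\langle q_t,v_t\rangle=1$. So $q_t$ is nonzero and orthogonal to $q_1,\ldots,q_{t-1}$. Expanding $q_t$ and using (1), we get

$$\|q_t\|^2=\lambda_t\ ,\qquad \langle w,q_t\rangle=\lambda_ty_t-\gamma_t\ .$$

The $t$-th coordinate of $q_t$ is $\lambda_t$. Hence $\lambda_t^2\le\|q_t\|^2=\lambda_t$, and so $0<\lambda_t\le1$.

Bessel's inequality and $\gamma_t^2/\lambda_t\ge\gamma_t^2$ now give

$$L_{\mathfrak S}(S)\ \ge\ \sum_{t=1}^T\Big(\lambda_ty_t^2-2y_t\gamma_t+\frac{\gamma_t^2}{\lambda_t}\Big)\ \ge\ \sum_{t=1}^T(y_t-\gamma_t)^2-\sum_{t=1}^T(1-\lambda_t)y_t^2\ .\tag{2}$$

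Finally, $0\le1-\lambda_t\le-\ln\lambda_t$, and $\lambda_t=\det G_{t-1}/\det G_t$ by Cramer's rule. The last sum in (2) is therefore at most

$$Y^2\sum_{t=1}^T\ln\frac{\det G_t}{\det G_{t-1}}=Y^2\ln\det G_T\ .\qquad\square$$

### 3.3 Comparison with Ridge Regression

This subsection is not needed for Theorem 1. It shows how the identity of [ZV09, ZK13] fits into the argument.

Batch Ridge Regression is the predictor with $n=T$, $z_t=x_t$, and $c=(aI+\mathbf K_T)^{-1}(y_1,\ldots,y_T)'$. It satisfies $y_t-\mathfrak S(x_t)=ac_t$, so that $w=a\sum_tc_tv_t$. The $T$ nonzero orthogonal vectors $q_t$ span the same space as the $v_t$. For this predictor the first inequality in (2) is thus an equality. Since the middle expression in (2) does not depend on $\mathfrak S$,

$$\min_{\mathfrak S}L_{\mathfrak S}(S)=\sum_{t=1}^T\frac{(\lambda_ty_t-\gamma_t)^2}{\lambda_t}\ .\tag{3}$$

On-line Ridge Regression predicts $r_1=0$ and $r_t=(y_1,\ldots,y_{t-1})(aI+\mathbf K_{t-1})^{-1}\bar{\mathbf k}_t$, where $\bar{\mathbf k}_t$ is $\mathbf k_t$ without its last entry. The first $t-1$ rows of $G_t(h_{t1},\ldots,h_{tt})'=(0,\ldots,0,1)'$ give

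$$(h_{t1},\ldots,h_{t,t-1})'=-\lambda_t(aI+\mathbf K_{t-1})^{-1}\bar{\mathbf k}_t\ .$$

By (1) we have $\gamma_t=\lambda_tr_t$, which is relation (6) of [GKV04]. The right-hand side of (3) becomes $\sum_t\lambda_t(y_t-r_t)^2$, and this is the identity of [ZV09, ZK13].

### 3.4 Comparison with earlier proofs

The proof in [GKV04] takes the linear bound of [Vov01] as given, and adds two matrix lemmas and an approximation of the feature space by finite-dimensional subspaces.

The shorter route through [OCCB15, Ora19] avoids the Aggregating Algorithm. Let $M_t$ be the matrix with columns $F(x_1),\ldots,F(x_t)$ and let $A_t=aI+M_tM_t'$. To reach Theorem 1, this route takes four steps:

1. A regret lemma for changing regularizers, proved by telescoping a potential and comparing the quadratic forms of $A_t^{-1}$ and $A_{t-1}^{-1}$.
2. The determinant formula for a rank-one update, which is used to sum the terms $F(x_t)'A_t^{-1}F(x_t)$.
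3. The identity $M_t'A_t^{-1}=(aI+\mathbf K_t)^{-1}M_t'$ (Lemma 1 of [GKV04]), which shows that the algorithm analysed is KAAR.
4. The identity $\det(I+MM')=\det(I+M'M)$ (Lemma 2 of [GKV04]) or its counterpart for eigenvalues, which expresses the bound through the kernel matrix.

In our proof Bessel's inequality does the work of the first step, and Cramer's rule that of the second. The third and fourth steps disappear, because $A_t$ is never introduced.

One could also assemble Theorem 1 from the Ridge Regression identity, the relation $\gamma_t=\lambda_tr_t$, and a product formula for the determinant. This requires a second algorithm, a proof of the identity (for instance through Gaussian likelihoods or Bayesian merging, as in [ZV09, ZK13]), and the inversion of a partitioned matrix. The proof in Subsect. 3.2 uses none of these, and Subsect. 3.3 recovers the identity and the relation from it.

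## References

[AW01] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

[CBL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[For99] J. Forster. On relative loss bounds in generalized linear regression. In *Fundamentals of Computation Theory*, pages 269–280. Springer, 1999.

[FS99] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3):277–296, 1999.

[GKV04] A. Gammerman, Y. Kalnishkan, and V. Vovk. On-line prediction with kernels and the Complexity Approximation Principle. In *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4113.

[JGR19] R. Jézéquel, P. Gaillard, and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. arXiv:1902.09917, 2019.

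[Kai68] T. Kailath. An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise. *IEEE Transactions on Automatic Control*, 13(6):646–655, 1968.

[OCCB15] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99(3):411–435, 2015. arXiv:1304.2994.

[Ora19] F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization.* arXiv:1912.13213.

[Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

[ZK13] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013. arXiv:1112.1390.

[ZV09] F. Zhdanov and V. Vovk. Competing with Gaussian linear experts. arXiv:0910.4683, 2009.
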